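\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SDR}{\Sigma_{\mathrm{DR}}}

\title{An improved lower bound on the diameters of\\three-dimensional subset partition graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2014, Gallagher and Kim proved that $d$-dimensional subset partition graphs on $n$ symbols with dimension reduction have diameter at most $(n-d)^{1+\log_2d}$, and asked whether this can be lowered to H\"ahnle's bound $d(n-1)$. For $d=3$, the Polymath~3 project had left a gap between about $3n$ and $4n$. We construct three-dimensional examples with dimension reduction and diameter at least $\frac{18}{5}n-O(n^{6/7})$. The construction exceeds H\"ahnle's bound in every fixed dimension $d\geq3$ once $n$ is large. For $d=2$, we show that the maximum diameter under dimension reduction is $2n-\Theta(\log n)$, and we find it exactly when $n$ has at most two ones in binary.
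\end{abstract}

\section{Introduction}

The simplex algorithm walks along the edges of a polyhedron, so the diameter of that polyhedron limits how well any pivot rule can do in the worst case. The Hirsch Conjecture predicted a diameter of at most $n-d$ for $d$-dimensional polytopes with $n$ facets, and Santos refuted it in~\cite{SantosCounter}. The classical upper bounds are Larman's, which is linear in fixed dimension (see~\cite{Larman}), and the quasi-polynomial bound of Kalai and Kleitman (see~\cite{KK}), later sharpened by Todd in~\cite{Todd}.

The arguments behind these bounds use little more than the connectivity of the graph of each face. Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} isolated this property in their connected layer families (see~\cite{EHRR}). In Kim's subset partition graphs it is called dimension reduction (see~\cite{Kim}). Gallagher and Kim proved in~\cite{GK} that it forces a diameter of at most $(n-d)^{1+\log_2d}$. They ended by asking whether it forces the bound $d(n-1)$, which H\"ahnle had conjectured during the Polymath~3 project (see~\cite[Conjecture~3.4]{SantosSurvey}). The examples of diameter $\Omega(n^2/\log n)$ in~\cite{EHRR} and~\cite{BK}, whose dimension grows with $n$, stay below that bound.

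H\"ahnle's bound holds for $d\leq2$. For $d=3$, Santos's survey records an upper bound of $4n-4$ and, if multisets are allowed, a lower bound of $3n-3$. It also reports that the project tried without success to decide which is nearer the truth (see~\cite[Section~3.4]{SantosSurvey}). For sets, Benedetti and Menara recently refined the upper bound to $4(n-3)$ in~\cite[Theorem~2.1]{BM}.

We show that, for large $n$, the upper bound is the nearer one. There are three-dimensional subset partition graphs with dimension reduction and diameter at least $\frac{18}{5}n-O(n^{6/7})$. For any fixed $d\geq3$, the same construction has leading coefficient $d-1+\frac45\lfloor 2d/3\rfloor$, which exceeds $d$. (See Theorem~\ref{thm:main}.) Hence the bound of Gallagher and Kim can be replaced by $d(n-1)$ for all $n$ if and only if $d\leq2$. The examples are abstract, and we make no claim about polytopes. We also revisit the base case of their induction, the bound $(n-2)^2$ for $d=2$. We prove the bound $2n-3-\lceil\log_2n\rceil$ and show that it is attained for infinitely many $n$. (See Theorem~\ref{thm:two}.)

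\section{Preliminaries and notation}

Fix a set $S$ of $n$ \emph{symbols} and a collection $\mathcal A$ of $d$-element subsets of $S$. A \emph{$d$-dimensional subset partition graph} is a connected graph whose vertices are the nonempty classes of a partition of $\mathcal A$. It has \emph{dimension reduction} if, for each $F\subseteq S$, the classes containing a superset of $F$ induce a connected (possibly empty) subgraph. As in~\cite{GK}, we write $\SDR(d,n)$ for the largest diameter of such a graph. We do not impose the adjacency or endpoint-count properties of~\cite{Kim}. Logarithms have base $2$, intervals are intervals of integers, and $[a,b)=\{a,\dots,b-1\}$.

Suppose that each $A\in\mathcal A$ is given a \emph{time} $t(A)\in\mathbb Z$. The \emph{lifetime} of a set $F$ is
\[
\mathcal A[F]=\{t(A)\mid A\in\mathcal A,\ F\subseteq A\}.
\]
A set with nonempty lifetime is a \emph{face}. We call $\mathcal A$ a \emph{layer family} if every lifetime, including that of the empty set, is an interval. Its \emph{layers} are the nonempty fibers of $t$. These are the connected layer families of~\cite{EHRR}. A layer family is \emph{full on $X$} if its members are subsets of $X$ and every symbol of $X$ occurs in every layer.

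The layers, joined in order by a path, form a subset partition graph with dimension reduction. Conversely, given any graph with dimension reduction, the distances from a fixed vertex define a layer family, since they take an interval of values on each connected subgraph (see~\cite{Kim}). Therefore $\SDR(d,n)+1$ is the largest number of layers in a $d$-dimensional layer family on $n$ symbols.

We use four standard operations, each of which keeps lifetimes intervals:
\begin{itemize}
\item {\bf delay:} add a constant to all times.
\item {\bf truncation:} keep only the members whose times lie in a given interval. Each lifetime is intersected with that interval.
\item {\bf shortening:} if the times fill $[0,L)$ and $1\leq\ell\leq L$, replace $t$ by $\min(t,\ell-1)$. The times now fill $[0,\ell)$, and no face is lost.
\item {\bf join:} for layer families $\mathcal A$ and $\mathcal B$ on disjoint symbol sets, $\mathcal A*\mathcal B$ consists of all unions $A\cup B$, at time $t(A)+t(B)$. If $F$ is a face of $\mathcal A$ and $F'$ is a face of $\mathcal B$, then $F\cup F'$ has lifetime $\mathcal A[F]+\mathcal B[F']$.
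\end{itemize}

For $d=2$, the Polymath~3 project obtained $2n-O(\sqrt n)\leq\SDR(2,n)\leq2n-2$ and left the exact value open (see~\cite[Section~3.4]{SantosSurvey}). A two-dimensional layer family is the same thing as an improper interval edge-coloring of a graph, in the sense of Hud\'ak et al.\ (see~\cite{HKMV}). Much is known about proper colorings, in which every layer is a matching. Petrosyan found proper colorings of $K_n$ with $2n-2-\log n$ colors when $n$ is a power of two (see~\cite[Theorem~6]{KP}). Recently Lin, in~\cite{Lin}, determined the maximum for all complete graphs of even order and proved a corresponding upper bound for proper colorings of arbitrary graphs. The contribution of Section~\ref{sec:two} is an upper bound that does not require the layers to be matchings. We include a short construction there for completeness, and claim no novelty for the lower bound it gives.

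\section{Maximal diameter in dimension three and higher}

Throughout this section, fix $d\geq3$, let $g>d^2$ be a power of $5$, and put
\[
q=g^2,\qquad h=g-d^2,\qquad \sigma=h(g-1),\qquad \kappa=\lfloor 2d/3\rfloor.
\]
Then $\sigma$ is even and $\sigma=q-O(g)$. Implied constants depend only on $d$.

Here is the plan for $d=3$. The symbols form a chain of blocks, each of size $b=q^3$. We spend about $2b$ layers inside a block and about $\frac85b$ layers passing to the next one. Different stages of the construction share no two-element face, so only the lifetimes of single symbols need attention when the stages are put together.

We start with a family having about $e$ layers per symbol in dimension $e$. It is a version for sets of the Polymath~3 example that layers multisets by their sums (see~\cite[Example~3.8]{SantosSurvey}). The use of disjoint coverings comes from~\cite{EHRR}, and coloring sets by a modular sum is a device of Graham and Sloane (see~\cite{GS}).

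\begin{lemma}\label{lem:basic}
For $1\leq e\leq d$, the $e$-subsets of a set of $q$ symbols can all be given times so as to form a layer family $\mathcal P_e$ that starts at time $0$ and has at least $e\sigma$ layers. In $\mathcal P_d$, each symbol $x$ has a lifetime of the form $[\alpha_x,\alpha_x+\lambda)$, where $0\leq\alpha_x<q$ and $\lambda=(d-1)\sigma+h$.
\end{lemma}
\begin{proof}
Take $[0,g)\times\mathbb Z_g$ as the symbol set, and call the two coordinates of a symbol its \emph{level} and its \emph{label}. The \emph{type} of a set $F$ is the multiset of its levels, and $\omega(F)$ is the sum of these levels. Fix a multiset $M$ of $e$ levels. We first color the sets of type $M$ with colors in $[0,h)$ so that the following holds:
\begin{itemize}
\item[$(*)$] if $|F|<e$ and the type of $F$ is contained in $M$, then $F$ lies in a set of type $M$ of each color.
\end{itemize}
Every such $F$ extends to an $(e-1)$-set $R$ whose type is contained in $M$, so it suffices to consider these sets $R$.

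Begin by coloring each set of type $M$ with the sum of its labels, read as an element of $[0,g)$. Call the set \emph{spare} if its color is one of the $d^2$ values in $[h,g)$. To complete $R$ to a set of type $M$, we add a symbol of one prescribed level. At most $e-1$ of the $g$ symbols of that level already lie in $R$, and the others give distinct colors. Thus at most $e-1$ colors are missing among the completions of $R$. In particular, $R$ lies in at least $d^2-(e-1)>e(e-1)$ spare sets.

Call $(R,c)$ a \emph{defect} if $c\in[0,h)$ is missing for $R$, and join it to every spare set containing $R$. In this bipartite graph, each defect has degree greater than $e(e-1)$ and each spare set has degree at most $e(e-1)$. By Hall's theorem, the defects can be matched to distinct spare sets. Recolor the set matched to $(R,c)$ with $c$, and recolor all other spare sets with $0$. This gives $(*)$.

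Do this for every $M$, and give an $e$-set $A$ of color $c$ the time $h\omega(A)+c$. Let $|F|<e$. The multisets $M$ containing the type of $F$ have as their sums exactly the integers from $\omega(F)$ to $\omega(F)+(e-|F|)(g-1)$. By $(*)$,
\[
\mathcal P_e[F]=\bigl[\,h\omega(F),\ h\omega(F)+(e-|F|)\sigma+h\,\bigr).
\]
The lifetime of a larger set has at most one element, so $\mathcal P_e$ is a layer family. The other assertions are the cases $F=\emptyset$ and $F=\{x\}$ of the formula.
\end{proof}

All symbols of $\mathcal P_d$ live equally long. A symbol can therefore leave one copy of $\mathcal P_d$ and immediately take the same position in another copy, with new companions.

\begin{lemma}\label{lem:inner}
There is a $d$-dimensional layer family that is full on $\mathbb F_q^3$ and has at least $(d-1)\sigma q^2$ layers, in which the symbols of every two-element face have different first coordinates.
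\end{lemma}
\begin{proof}
Identify the symbols of $\mathcal P_d$ with $\mathbb F_q$, and list $\mathbb F_q^2$ as $v_0,\dots,v_{q^2-1}$. For each $r\in[0,q^2)$ and $u\in\mathbb F_q^2$, copy $\mathcal P_d$ onto a line of $\mathbb F_q^3$ by the map $x\mapsto(x,u+xv_r)$, and delay this copy by $r\lambda$. Take the union of all the copies.

Two of these lines share at most one point. Hence a face with at least two symbols belongs to only one copy. Its lifetime is then an interval, and no $d$-set receives two times. A symbol with first coordinate $x$ lies on exactly one line for each $r$, so its lifetime is
\[
\bigcup_{r=0}^{q^2-1}\bigl[\alpha_x+r\lambda,\ \alpha_x+(r+1)\lambda\bigr)=[\alpha_x,\alpha_x+q^2\lambda).
\]
This contains $[q,q^2\lambda)$. Truncating to that interval gives a full layer family with $q^2\lambda-q\geq(d-1)\sigma q^2$ layers.
\end{proof}

Lemma~\ref{lem:inner} leaves few pairs inside a block unused. The next lemma lets us pass between blocks while using, inside each block, only pairs that lie in small cells.

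\begin{lemma}\label{lem:cross}
Let $m\geq2$, and let $X,Y,Z$ be disjoint sets, each partitioned into $m$ cells of $q$ symbols. There is a $d$-dimensional layer family $(X;Y,Z)$ that is full on $X\cup Y\cup Z$ and has exactly $(m-1)\kappa\sigma$ layers, in which every two-element face either lies in a cell or has one symbol in $X$ and the other in $Y\cup Z$.
\end{lemma}
\begin{proof}
Put $\mu=\kappa\sigma/2$, and index the cells of each set by $\mathbb Z_m$. The family $\mathcal P_\kappa$ has at least $2\mu$ layers. Since $d-\kappa\geq\kappa/2$, the family $\mathcal P_{d-\kappa}$ has at least $\mu$ layers. On cell $u$ of $X$, place a copy $\mathcal X_u$ of $\mathcal P_\kappa$, shortened to $[0,2\mu)$. On cell $u$ of $Y$ and cell $u$ of $Z$, place copies $\mathcal Y_u$ and $\mathcal Z_u$ of $\mathcal P_{d-\kappa}$, shortened to $[0,\mu)$. Now take the union, over $u\in\mathbb Z_m$ and $r\in[0,m)$, of the joins
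\[
\mathcal X_u*\mathcal Y_{u+r}\ \text{ delayed by }2r\mu,
\qquad
\mathcal X_u*\mathcal Z_{u+r}\ \text{ delayed by }(2r+1)\mu.
\]

Each cell of $X$ is joined exactly once to each cell of $Y\cup Z$. So a face meeting two cells belongs to only one join, and its lifetime is an interval. Every member meets two cells, so none receives two times. A nonempty face $F$ inside cell $u$ of $X$, $Y$, or $Z$ has lifetime, respectively,
\begin{align*}
\bigcup_{s=0}^{2m-1}\bigl(\mathcal X_u[F]+s\mu+[0,\mu)\bigr)&=\mathcal X_u[F]+[0,2m\mu),\\
\bigcup_{r=0}^{m-1}\bigl(\mathcal Y_u[F]+2r\mu+[0,2\mu)\bigr)&=\mathcal Y_u[F]+[0,2m\mu),\\
\bigcup_{r=0}^{m-1}\bigl(\mathcal Z_u[F]+(2r+1)\mu+[0,2\mu)\bigr)&=\mathcal Z_u[F]+\mu+[0,2m\mu).
\end{align*}
Each of these is the sum of $[0,2m\mu)$ and a nonempty subinterval of $[0,2\mu)$. It is therefore an interval containing $[2\mu,2m\mu)$. Every single symbol forms such a face, so truncating to $[2\mu,2m\mu)$ gives the required family.
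\end{proof}

\begin{theorem}\label{thm:main}
For each fixed $d\geq3$, as $n\to\infty$,
\[
\SDR(d,n)\geq\Bigl(d-1+\frac45\Bigl\lfloor\frac{2d}{3}\Bigr\rfloor\Bigr)n-O(n^{6/7}).
\]
In particular, $\SDR(3,n)\geq\frac{18}{5}n-O(n^{6/7})$, and $\SDR(d,n)>d(n-1)$ whenever $d\geq3$ and $n$ is sufficiently large in terms of $d$.
\end{theorem}
\begin{proof}
Let $g$ be the largest power of $5$ with $g^7\leq n$. We may assume that $g>d^2$. Take a sequence of $N=\lfloor n/g^6\rfloor$ disjoint \emph{blocks} of symbols, each a copy of $\mathbb F_q^3$. Divide $\mathbb F_q$ into five sets of equal size, and use first coordinates to divide each block $A$ correspondingly into \emph{parts} $A_0,\dots,A_4$. Choose pairwise nonparallel nonzero vectors $z_1,\dots,z_8\in\mathbb F_q^3$ with first coordinate zero, which is possible since $q+1\geq8$. For each $i$, the lines in direction $z_i$ cut every part into $m=q^2/5$ cells of size $q$.

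To each block we assign an \emph{inner stage}, the family of Lemma~\ref{lem:inner}. Between the inner stage of a block $A$ and that of the next block $B$, we insert four \emph{crossing stages}. Each consists of three families from Lemma~\ref{lem:cross}, on disjoint sets of symbols, running over the same times:
\[
\begin{array}{c|ccc}
1&(B_1;A_1,A_2)&(B_2;A_3,A_4)&(A_0;B_3,B_4)\\
2&(B_3;A_1,A_3)&(B_4;A_2,A_4)&(A_0;B_1,B_2)\\
3&(A_1;B_2,B_4)&(A_4;B_1,B_3)&(B_0;A_2,A_3)\\
4&(A_2;B_2,B_3)&(A_3;B_1,B_4)&(B_0;A_1,A_4)
\end{array}
\]
In crossing stage $i$, the cells have direction $z_i$ in $A$ and direction $z_{i+4}$ in $B$. Stages $1$ and $2$ are full on $A\cup(B\setminus B_0)$, while stages $3$ and $4$ are full on $(A\setminus A_0)\cup B$. Delay all the stages so that each begins just after the preceding one ends. We check that their union is a layer family.

First, no two-element set is a face of two stages. If its symbols lie in one block and have different first coordinates, it can occur only in the inner stage of that block. If they lie in one block and have the same first coordinate, it can occur only inside a cell. The crossing stages meeting that block all use different directions there, so at most one of them qualifies. If its symbols lie in different blocks, it can occur only when these are consecutive blocks $A,B$. The stage is then determined by the two parts:
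\[
\begin{array}{c|ccccc}
&B_0&B_1&B_2&B_3&B_4\\\hline
A_0&\text{none}&2&2&1&1\\
A_1&4&1&3&2&3\\
A_2&3&1&4&4&2\\
A_3&3&4&1&2&4\\
A_4&4&3&1&3&2
\end{array}
\]
It follows that every face with at least two symbols belongs to a single stage. Its lifetime is thus an interval, and no $d$-set is used twice.

Next, consider a symbol of a block $A$. If it lies outside $A_0$, it occurs in the four crossing stages before $A$, the inner stage of $A$, and the four crossing stages after $A$. If it lies in $A_0$, it occurs in the last two crossing stages before $A$, the inner stage, and the first two crossing stages after $A$. (For the first and last blocks, omit the stages that do not exist.) In each case these stages are consecutive and the symbol occurs in all their layers. Finally, the empty set lives throughout. So the union is a layer family.

Its number of layers is at least
\[
N(d-1)\sigma q^2+4(N-1)\Bigl(\frac{q^2}{5}-1\Bigr)\kappa\sigma
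\geq\Bigl(d-1+\frac45\kappa\Bigr)(N-1)\,\sigma(q^2-5).
\]
Here $\sigma(q^2-5)=g^6(1-O(1/g))$ and $(N-1)g^6\geq n-2g^6$. Since $n^{1/7}/5<g\leq n^{1/7}$, the stated bound follows. The coefficient of $n$ is at least $d+\frac35$, because $\kappa\geq2$.
\end{proof}

Sets are special multisets, so these examples also violate H\"ahnle's conjecture in its original form, for connected layer multicomplexes, in every dimension $d\geq3$.

\section{Maximal diameter in dimension two}\label{sec:two}

Let $s(n)$ denote the number of ones in the binary expansion of $n$.

\begin{lemma}\label{lem:twolower}
For $n\geq2$, there is a two-dimensional layer family on $n$ symbols with $2n-1-\lfloor\log n\rfloor-s(n)$ layers.
\end{lemma}
\begin{proof}
Use the symbols $[0,n)$, and put $n_i=\lfloor n/2^i\rfloor$. Fix $i$ with $0\leq i<\lfloor\log n\rfloor$. For $c\in[0,2^i)$, let $x_1<\dots<x_a$ and $y_1<\dots<y_b$ be the symbols congruent to $c$ and to $c+2^i$ modulo $2^{i+1}$. Then $a,b\geq n_{i+1}$ and $a+b\geq n_i$.

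For $1\leq k\leq n_{i+1}$, the pairs $\{x_u,y_v\}$ with $u+v=k+1$, taken over all $c$, form a perfect matching of the first $k2^{i+1}$ symbols. For $1\leq k\leq n_i-1-n_{i+1}$, we again have $k\leq n_{i+1}$, and the pairs with $u+v=a+b+1-k$ form a perfect matching of the last $k2^{i+1}$ symbols. The latter pairs satisfy $u+v\geq n_{i+1}+2$, so these $n_i-1$ matchings are disjoint. Matchings for different $i$ are disjoint too, because $x_u-y_v$ is an odd multiple of $2^i$.

List all matchings of the first kind by increasing size, followed by all those of the second kind by decreasing size. Each symbol occurs in a final segment of the first list and an initial segment of the second, so this is a layer family. The count follows from $\sum_{i\geq0}n_i=2n-s(n)$.
\end{proof}

For the upper bound, fix a two-dimensional layer family with $L$ layers in which all $n$ symbols occur. We read it as a sequence of events. For each layer in turn, the symbols that first occur in it are \emph{born}, one at a time. Next, the symbols that last occurred in the preceding layer \emph{die}, one at a time. Then the layer is \emph{played}. After the last layer, the remaining symbols die. Some symbol is alive at every moment between the first and last events. Reversing the layers reverses this sequence and exchanges births with deaths.

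At a given moment, let $w$ be the number of living symbols, $r$ the number of dead symbols, and $T$ the number of layers played. For a living symbol $x$, let $\deg(x)$ count the living symbols $y$ for which $\{x,y\}$ has been played. Put
\[
\rho(x)=w+2r-T+\deg(x),\qquad \rho(U)=\sum_{x\in U}\rho(x).
\]
While $x$ is alive, a birth raises $\rho(x)$ by one. A death does not lower it, since $w+2r$ rises by one and $\deg(x)$ falls by at most one. Playing a layer does not lower it either, since the layer contains a new pair through $x$.

Let $m$ be the largest value of $w$. For a power of two $j\leq m$ and an integer $k\geq0$, define
\[
f(j)=\frac{j(j+1+\log j)}{2},\qquad \gamma(j,k)=\max\Bigl\{\min(j,k),\ \frac{jk}{m}\Bigr\}.
\]
Checking the two terms of the maximum separately gives
\begin{equation}\label{eq:gamma}
\gamma(j,k+b)\leq\gamma(j,k)+\min(j,b)\qquad\text{for }0\leq b\leq m.
\end{equation}
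For $j\geq2$, we also have $\gamma(j,k)\leq2\gamma(j/2,k)$ and $f(j)=2f(j/2)+j^2/4+j/2$.

\begin{lemma}\label{lem:potential}
Let $j$ be a power of two, and consider a moment with $w\geq j$. Let $O$ consist of the $j$ oldest living symbols, and let $U$ be any set of $j$ living symbols. Then
\begin{align}
\rho(O)&\geq f(j)+\gamma(j,r)+j(w-j),\label{eq:old}\\
\rho(U)&\geq f(j)+\gamma(j,r)+\min(j,w-j).\label{eq:any}
\end{align}
\end{lemma}
\begin{proof}
We first show that \eqref{eq:old} implies \eqref{eq:any}. Put $j'=\min(j,w-j)$, and sort the living symbols by decreasing degree. Then $\rho(O)-\rho(U)$ is at most the degree sum of the first $j$ symbols minus that of the last $j$. After cancelling common symbols, we are comparing two disjoint sets of size $j'$. Pairs between them contribute equally to both sums, and each symbol of the first set lies in at most $w-j'-1$ other pairs. Hence $\rho(O)-\rho(U)\leq j'(w-j'-1)=j(w-j)-j'$, as needed.

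We prove \eqref{eq:old} by induction on $j$ and, for fixed $j$, on the moment. Let $w'$, $r'$, and $\rho'$ be the values just after the birth of the youngest symbol of $O$, and put $k=w'+r'-j$. We claim that
\[
\rho'(O)\geq f(j)+\gamma(j,k).
\]
If $w'>j$, then $O$ was not yet the set of the $j$ oldest living symbols, so that moment precedes the present one. The claim then follows from \eqref{eq:any} at that moment and from \eqref{eq:gamma}. If $w'=j=1$, the birth was the first event, so $k=0$ and $\rho'(O)=1=f(1)$. If $w'=j\geq2$, then $k=r'$. Applying \eqref{eq:old} to the older half of $O$ and \eqref{eq:any} to the younger half gives
\[
\rho'(O)\geq2f(j/2)+2\gamma(j/2,k)+j^2/4+j/2\geq f(j)+\gamma(j,k).
\]
This proves the claim.

The $k$ symbols outside $O$ that had been born by that moment are now dead, so $k\leq r$. There have been $(r-k)+(w-j)$ births since then, each raising $\rho(O)$ by $j$. Repeated use of \eqref{eq:gamma} with $b=1$ gives $\gamma(j,k)+j(r-k)\geq\gamma(j,r)$, and \eqref{eq:old} follows.
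\end{proof}

\begin{theorem}\label{thm:two}
For $n\geq2$,
\[
2n-2-\lfloor\log n\rfloor-s(n)\ \leq\ \SDR(2,n)\ \leq\ 2n-3-\lceil\log n\rceil.
\]
The two bounds coincide when $s(n)\leq2$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:twolower}, and the last assertion is immediate. The upper bound increases with $n$, so we may consider a family as above, in which all $n$ symbols occur.

Choose a moment with $w=m$. Let $r^*=n-m-r$ be the number of unborn symbols, and let $\rho^*$ be the function $\rho$ for the reversed sequence at the same moment. No pair is played both before and after this moment, so each living $x$ satisfies
\[
\rho(x)+\rho^*(x)\leq2n-L+m-1.
\]
Let $j$ be the power of two with $j\leq m<2j$. Sum this inequality over $O$, and apply \eqref{eq:old} to $\rho(O)$ and \eqref{eq:any} to $\rho^*(O)$. Dividing by $j$ yields
\[
2n-L\geq2+\log j+\frac{\Gamma}{j},\qquad\text{where }\Gamma=\gamma(j,r)+\gamma(j,r^*)+m-j.
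\]

Put $u=\lceil\log n\rceil-1-\log j$, so that $n>2^uj$. We show that $\Gamma/j>u$. Using $\gamma(j,k)\geq jk/m$, we find
\[
\frac{\Gamma}{j}\geq\frac nm+\frac mj-2\geq2\sqrt{n/j}-2>2^{1+u/2}-2.
\]
The last expression is at least $u$ for every integer $u\neq1$. If $u=1$, then $n-j>j$, and we argue directly. When $m=j$, we have $\Gamma\geq r+r^*=n-j>j$. When $m>j$, we have
\[
\Gamma\geq\min(j,r+r^*)+m-j=\min(m,n-j)>j.
\]
Thus $2n-L>1+\lceil\log n\rceil$ in every case, and so $L-1\leq2n-3-\lceil\log n\rceil$.
\end{proof}

Layer families on disjoint symbol sets can be placed one after the other, so $\SDR(d,n)+1$ is superadditive in $n$. Hence $c_d=\lim_{n\to\infty}\SDR(d,n)/n$ exists. We have $c_1=1$ and $c_2=2$, while Theorem~\ref{thm:main} and the known upper bound give $\frac{18}{5}\leq c_3\leq4$. We do not claim that our four crossing stages are the best possible, and the exact value of $c_3$ is left open.

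\end{document}
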